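\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}

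\title{Nearly Optimal Competitive Ratios in Every Dimension\\ for Chasing Convex Functions with Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex function chasing, a learner answers each convex function with a point of $\R^d$, and pays the function value and the Euclidean distance it moves. For smooth functions with quadratic growth and condition number $\kappa$, He, Yang, Jiang and Zhang recently obtained the competitive ratio $O(\kappa^{1/3})$, which is optimal when the dimension is unrestricted. In a given dimension, the best known ratio for arbitrarily long sequences is thus $O(\min\{\kappa^{1/3},d\})$. It shows no benefit from conditioning once $\kappa\ge d^3$.

We prove that the dependence on $\kappa$ stops being polynomial at $\kappa=d^{3/2}$. Our algorithm, Lazy Regularized Steiner (LRS), has competitive ratio
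\[
O\Big(\min\Big\{d,\sqrt{d\log(1+\kappa^{2/3}/d)}\Big\}\Big)
\]
on the same class, and does not need to know $\kappa$. This ratio is always $O(\kappa^{1/3})$, and it is $O(\sqrt{d\log d})$ whenever $\kappa$ is polynomial in $d$. We also prove a lower bound for randomized algorithms that matches it within a factor $O(\sqrt{\log(2d)})$ for every pair $(d,\kappa)$.
\end{abstract}

\noindent\textbf{Keywords:} Convex function chasing, quadratic growth, condition number, Steiner point, competitive ratio

\section{Introduction}

This paper concerns convex function chasing, a repeated game between a learner and an adversary on a convex set $\X\subseteq\R^d$. The learner starts at $\x_0\in\X$. In round $t$ it is shown a convex hitting cost $f_t(\cdot)$ and then moves to a point $\x_t\in\X$. Its total cost and the offline optimum are
\[
\ALG_T=\sum_{t=1}^T\big(f_t(\x_t)+\norm{\x_t-\x_{t-1}}\big),\qquad
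\OPT_T=\min_{\ub_1,\dots,\ub_T\in\X}\sum_{t=1}^T\big(f_t(\ub_t)+\norm{\ub_t-\ub_{t-1}}\big),
\]
where $\ub_0=\x_0$. An algorithm has competitive ratio $C$ on a class of instances if $\ALG_T\le C\OPT_T$ on each of them. For a randomized algorithm, $\ALG_T$ is replaced by its expectation.

Without further assumptions, the optimal ratio is $\Theta(d)$ \citep{AGGT20,Sel20,Chr26}. \citet{AGG20} showed that a bounded condition number $\kappa$ removes the dependence on $d$, with an upper bound of $O(\sqrt\kappa)$ and a lower bound of $\Omega(\kappa^{1/3})$. \citet{HYJZ26} closed this gap. Their algorithm, Clipped Proximal Descent (CPD), takes $\kappa$ as input and has ratio $\frac{32}{7}(1+\kappa^{1/3})$ for smooth convex functions with quadratic growth.

The $\Omega(\kappa^{1/3})$ bound, however, lets the dimension grow with $\kappa$. For a given $d$ and an unrestricted horizon, the results above yield only $O(\min\{\kappa^{1/3},d\})$. In particular, they leave open whether functions with $\kappa=d^3$ are any easier to chase than arbitrary convex functions. We show that they are much easier: the optimal ratio is then $\sqrt d$ up to a factor $O(\sqrt{\log d})$. A ratio of order $d$ requires a condition number exponential in $d$.

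\subsection{Main results}

Throughout, $\kappa\ge1$ and $\log$ has base two. Let $\F_{\kappa,m}$ consist of the instances that satisfy Assumptions~\ref{ass:domain} and~\ref{ass:cost} and in which all but at most $m$ rounds satisfy Assumption~\ref{ass:cond}. The class $\F_\kappa=\F_{\kappa,0}$ is the one studied by \citet{HYJZ26}. Define
\[
\Gamma_d(N)=\min\Big\{d,\sqrt{d\log(1+N/d)}\Big\}.
\]
This function is nondecreasing in $N$. Since $\log(1+x)\ge\min\{1,x\}$ and $\ln(1+x)\le x$ for $x\ge0$,
\begin{equation}\label{eq:gamma}
\sqrt{\min\{d,N\}}\le\Gamma_d(N)\le\sqrt{N/\ln2}.
\end{equation}

\paragraph{Upper bound.}
LRS (Algorithm~\ref{alg:lrs}) is deterministic, and its only inputs are $\X$ and $\x_0$.

\begin{theorem}\label{thm:upper}
For all $d$, $\kappa$ and $m$, LRS has competitive ratio $2200\,\Gamma_d(\kappa^{2/3}+m)$ on $\F_{\kappa,m}$. In particular, its ratio on $\F_\kappa$ is at most
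\[
2200\min\Big\{d,\sqrt{d\log(1+\kappa^{2/3}/d)}\Big\}.
\]
\end{theorem}

By \eqref{eq:gamma}, Theorem~\ref{thm:upper} recovers the $O(\kappa^{1/3})$ ratio of CPD, with a larger constant but without knowledge of $\kappa$. It has smaller order as soon as $\kappa/d^{3/2}\to\infty$. It also tolerates $\kappa^{2/3}$ arbitrary convex requests at the price of a constant factor. Taking $\kappa=1$ and $m=T$ shows that the same algorithm is $O(\Gamma_d(T))$-competitive on all convex instances.

\paragraph{Lower bound.}
Let $C^*(d,\kappa)$ be the infimum of the competitive ratios of randomized algorithms on the $d$-dimensional instances in $\F_\kappa$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $d$ and $\kappa$,
\[
C^*(d,\kappa)\ge c\min\left\{\kappa^{1/3},\ d,\ \sqrt{d\Big(1+\frac{\log\kappa}{\log(2d)}\Big)}\right\}.
\]
The bound holds already for $\X=\R^d$ and strongly convex quadratic hitting costs.
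\end{theorem}

\begin{corollary}\label{cor:gap}
For all $d$ and $\kappa$, the ratio of LRS on $\F_\kappa$ is $O(\sqrt{\log(2d)})\cdot C^*(d,\kappa)$. It is $O(C^*(d,\kappa))$ if $\kappa\le d^{3/2}$ or $\kappa\ge(2d)^d$. Along any sequence of pairs $(d,\kappa)$, we have $C^*(d,\kappa)=\Theta(\kappa^{1/3})$ if and only if $\kappa=O(d^{3/2})$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Condition number & Previous upper bound & Theorem~\ref{thm:upper} & Theorem~\ref{thm:lower}\\
\midrule
$\kappa\le d^{3/2}$ & $\kappa^{1/3}$ & $\kappa^{1/3}$ & $\kappa^{1/3}$\\
$\kappa=d^a$, $a>3/2$ & $d^{\min\{a/3,1\}}$ & $\sqrt{d\log d}$ & $\sqrt d$\\
$\kappa=2^{d^a}$, $0<a<1$ & $d$ & $d^{(1+a)/2}$ & $d^{(1+a)/2}/\sqrt{\log d}$\\
$\kappa\ge(2d)^d$ & $d$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\caption{Orders of the bounds on $\F_\kappa$, for fixed $a$ and unrestricted horizon.}
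\end{table}

\subsection{Key techniques}

\paragraph{Upper bound.}
The analysis of CPD tracks the distance to a comparator and does not see the dimension. The functional Steiner point of \citet{Sel20} does use the dimension, but its $O(\sqrt{d\log T})$ ratio depends on the horizon. We show that conditioning can take the place of a short horizon.

We extract a length scale $R$ from the work function and divide time into phases on which this scale is stable. During a phase, two cheap offline paths stay at distance at least $R$ from each other. Quadratic growth then forces the growth parameters of the phase to sum to at most $1/R$, and hence the smoothness parameters to sum to at most $\kappa/R$. With so little curvature, the learner can afford to lag behind a regularized Steiner point. Only a number of moves polynomial in $\kappa$ remain to be paid for, however long the phase is. The regularizer ensures that any $N$ moves have total length $O(R\,\Gamma_d(N))$.

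\paragraph{Lower bound.}
We use a recursive sequence of random hyperplanes with $k$ levels and $n$ coordinates per level. At each level, the offline path profits from the imbalance of $n$ random walks. It changes the coordinates of that level while already moving in the lower levels, which adds little Euclidean length. This gives a ratio of $\Omega(k\sqrt n)$ in dimension $d=nk$. The sequence has length $(2d)^{O(k)}$, so the hyperplanes can be replaced by quadratics of condition number $(2d)^{O(k)}$.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} collects assumptions and tools. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Section~\ref{sec:conclusion} states what remains open. The deferred proofs are in Appendix~\ref{app}.

\section{Related work}\label{sec:related}

\paragraph{Chasing convex bodies and functions.}
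The problem goes back to \citet{FL93}, whose hypercube construction gives an $\Omega(\sqrt d)$ lower bound. \citet{BLLS19} obtained the first finite ratio in every dimension. \citet{AGGT20} and \citet{Sel20} reached $O(\min\{d,\sqrt{d\log T}\})$ by applying Steiner points to the work function. They built on the nested case treated by \citet{BKLLS20}. From this line of work we take the averaging of perturbed minimizers, and the use of the divergence theorem and spherical concentration to bound movement.

\citet{Chr26} proved the $\Omega(d)$ lower bound by embedding a recursive construction of \citet{BCR23}. Our lower bound shares their three-stage recursion, driven by the imbalance of a random walk, and Christianson's use of separate coordinates for each level. We use many coordinates per level, which trades dimension against condition number, and we bound the online cost directly.

\paragraph{Regularized Steiner points.}
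For nested sets, \citet{MG26} average the minimizers of a regularized and randomly perturbed objective. \citet{CLW26} combine such averages with lazily updated centers to obtain the optimal nested ratio $O(\sqrt d)$. Their analysis also uses a gradient inequality of the form \eqref{eq:selfbound} below. Those chasing results concern nested sets, whereas we treat arbitrary sequences of hitting costs.

\paragraph{Dimension-free guarantees.}
\citet{CGW18} gave a dimension-free ratio for locally polyhedral costs. The closest results to ours are those of \citet{AGG20} and \citet{HYJZ26} described above. The latter paper also determines the optimal dimension-free ratio for squared movement, which we do not consider.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
All norms are Euclidean. We write $\E_B$ and $\E_S$ for expectation over a uniform point $\tb$ of the unit ball and of the unit sphere of $\R^d$, respectively.

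\begin{assumption}\label{ass:domain}
$\X$ is a closed convex subset of $\R^d$ containing $\x_0$.
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $f_t:\R^d\to[0,\infty)$ is convex.
\end{assumption}

\paragraph{Quadratic growth and smoothness.}
We call round $t$ \emph{conditioned} if it satisfies the following assumption.

\begin{assumption}\label{ass:cond}
The function $f_t$ has a global minimizer $\vb_t$ and an $L_t$-Lipschitz gradient, and
$f_t(\x)-f_t(\vb_t)\ge\frac{\lambda_t}{2}\norm{\x-\vb_t}^2$ for all $\x\in\R^d$, where $0<L_t\le\kappa\lambda_t$.
\end{assumption}

We need only two consequences. In a conditioned round, for all $\x,\y$,
\begin{align}
f_t(\x)+f_t(\y)&\ge\tfrac{\lambda_t}{4}\norm{\x-\y}^2,\label{eq:growth}\\
f_t(\x)&\le2f_t(\y)+L_t\norm{\x-\y}^2.\label{eq:smooth}
\end{align}
The first follows from $f_t(\vb_t)\ge0$ and $\norm{\x-\vb_t}^2+\norm{\y-\vb_t}^2\ge\frac12\norm{\x-\y}^2$. For the second, the descent inequality and Young's inequality give
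\[
f_t(\x)\le f_t(\y)+\frac{\norm{\nabla f_t(\y)}^2}{2L_t}+L_t\norm{\x-\y}^2.
\]
The middle term is at most $f_t(\y)$, since a gradient step with step size $1/L_t$ lowers $f_t$ by at least that much and $f_t\ge0$.

\paragraph{Work function.}
For $\y\in\X$, let $W_0(\y)=\norm{\y-\x_0}$ and
\begin{equation}\label{eq:work}
W_t(\y)=\min_{\ub\in\X}\big\{W_{t-1}(\ub)+f_t(\ub)+\norm{\y-\ub}\big\}.
\end{equation}
By induction, the minimum is attained, $W_t$ is convex and $1$-Lipschitz, and $W_t\ge W_{t-1}\ge W_0$. Let $\z_t$ be a minimizer of $W_t$, chosen by a fixed rule, and put $w_t=W_t(\z_t)=\OPT_t$. For $\y=\z_t$, a minimizer $\ub$ in \eqref{eq:work} has $W_t(\ub)\le w_t-\norm{\z_t-\ub}$, so $\ub=\z_t$. Hence
\begin{equation}\label{eq:zhit}
f_t(\z_t)\le w_t-w_{t-1}.
\end{equation}

\paragraph{Concentration on the sphere.}
Let $D:\R^d\to\R$ be continuously differentiable. The divergence theorem gives
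\begin{equation}\label{eq:div}
\E_B\nabla D(\tb)=d\,\E_S[\tb D(\tb)].
\end{equation}
For $d\ge2$ we use the Poincar\'e inequality \citep[see][Eq.~(1.1)]{BCG15} and the cap estimate \citep[Lemma~2.2]{Bal97}. They state that, for every unit vector $\e$ and every $u\ge0$,
\begin{equation}\label{eq:sphere}
\E_SD^2-(\E_SD)^2\le\frac{\E_S\norm{\nabla D}^2}{d-1},\qquad
\mathbb P_S\big(\ip{\e}{\tb}\ge u\big)\le e^{-du^2/2}.
\end{equation}

\section{Upper bound}\label{sec:upper}

We first describe LRS and then prove Theorem~\ref{thm:upper} one phase at a time.

\subsection{Lazy Regularized Steiner}

To measure how far apart cheap offline solutions can end, define
\begin{equation}\label{eq:psi}
\psi_t=\min_{\y,\y'\in\X}\Big\{W_t(\y)+W_t(\y')-\tfrac12\norm{\y-\y'}\Big\},\qquad
r_t=2w_t-\psi_t,\qquad c_t=2w_t+\psi_t.
\end{equation}
The objective is at least $\frac12(\norm{\y-\x_0}+\norm{\y'-\x_0})$, so the minimum is attained. The sequence $\psi_t$ is nondecreasing, and $0\le\psi_t\le2w_t$. Thus the \emph{radius} $r_t$ is nonnegative, and the \emph{clock} $c_t$ is nondecreasing with $c_0=0$. Taking $\y'=\z_s$ in the definition of $\psi_s$ gives
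\begin{equation}\label{eq:local}
W_t(\y)\ge W_s(\y)\ge w_s-r_s+\tfrac12\norm{\y-\z_s}\qquad(t\ge s,\ \y\in\X).
\end{equation}
In particular,
\begin{equation}\label{eq:zmove}
\norm{\z_t-\z_s}\le2(w_t-w_s+r_s)\qquad(t\ge s).
\end{equation}

The algorithm runs in phases, the first of which starts at time $0$. A phase starting at time $s$ has scale $R=r_s$. Its \emph{interior rounds} are the rounds $t>s$ with $c_t-c_s<R/2$. The first later round that violates this inequality is a \emph{restart}, and starts the next phase. If $R=0$, there are no interior rounds.

Suppose $R>0$. For $t=s$ and for each interior round $t$, let
\begin{equation}\label{eq:h}
h_t(\tb)=\min_{\y\in\X}\Big\{W_t(\y)+\frac{\norm{\y-\z_s}^2}{64R}-\frac14\ip{\tb}{\y-\z_s}\Big\},\qquad\tb\in\R^d,
\end{equation}
and let $\y_t(\tb)$ be the unique minimizer. The \emph{regularized Steiner point} and its potential are
\[
\p_t=\E_B\,\y_t(\tb)\in\X,\qquad H_t=\E_B\,h_t(\tb).
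\]
LRS keeps an \emph{anchor} time $a$ and plays $\p_a$. As in the classical rent-or-buy rule, it updates the anchor when the hitting cost accumulated at $\p_a$ exceeds the distance to the current point $\p_t$.

\begin{algorithm}[ht]
\caption{Lazy Regularized Steiner (LRS)}\label{alg:lrs}
\KwIn{$\X$ and $\x_0$}
$s\gets0$, $a\gets0$\;
\For{$t=1,2,\dots$}{
  Observe $f_t$ and compute $W_t$, $\z_t$, $r_t$, $c_t$\;
  \eIf{$c_t-c_s\ge r_s/2$}{
    $s\gets t$, $a\gets t$, and play $\x_t=\z_t$\;
  }{
    \lIf{$\sum_{\tau=a+1}^tf_\tau(\p_a)>\norm{\p_t-\p_a}$}{$a\gets t$}
    Play $\x_t=\p_a$\;
  }
}
\end{algorithm}

The guarantee concerns cost only. Unlike CPD, LRS stores the whole history, and \eqref{eq:psi} is a nonconvex problem. We make no claim about running time.

\subsection{Theoretical analysis}

In the next three lemmas, fix a phase with start $s$, scale $R>0$ and interior rounds $s+1,\dots,\ell$. Since $w_t$ and $\psi_t$ are both nondecreasing,
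\begin{equation}\label{eq:interior}
w_t-w_s<R/4,\qquad\psi_t-\psi_s<R/2\qquad(s\le t\le\ell).
\end{equation}
The first lemma is the only place where quadratic growth is used.

\begin{lemma}\label{lem:curv}
The sum of $L_t$ over the conditioned interior rounds is at most $\kappa/R$.
\end{lemma}

\begin{proof}
Let $(\y,\y')$ attain $\psi_\ell$, and put $A=W_\ell(\y)+W_\ell(\y')-2w_s\ge0$. By \eqref{eq:interior},
\[
A+2w_s-\tfrac12\norm{\y-\y'}=\psi_\ell<\psi_s+R/2=2w_s-R/2,
\]
so $\norm{\y-\y'}>2A+R$. Unrolling \eqref{eq:work} gives points $\ub_{s+1},\dots,\ub_\ell$ and $\ub_{\ell+1}=\y$ with
\[
W_\ell(\y)=W_s(\ub_{s+1})+\sum_{t=s+1}^\ell\big(f_t(\ub_t)+\norm{\ub_{t+1}-\ub_t}\big).
\]
Define $\ub'_t$ from $\y'$ in the same way. Since $W_s\ge w_s$, the hitting costs and lengths of the two paths add up to at most $A$. Hence $\norm{\ub_t-\ub'_t}\ge\norm{\y-\y'}-A\ge A+R$ in every interior round. Summing \eqref{eq:growth} over the conditioned interior rounds yields
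\[
\sum_t\lambda_t\le\frac{4A}{(A+R)^2}\le\frac1R.
\]
The claim follows from $L_t\le\kappa\lambda_t$.
\end{proof}

The other two lemmas hold for arbitrary convex hitting costs. They are proved in Appendices~\ref{app:basic} and~\ref{app:move}.

\begin{lemma}\label{lem:basic}
For $s\le a\le b\le\ell$, the following hold.
\begin{enumerate}
\item[(i)] For all $\tb\in\R^d$, we have $\norm{\y_b(\tb)-\y_a(\tb)}^2\le64R\,(h_b(\tb)-h_a(\tb))$. Hence $\norm{\p_b-\p_a}^2\le64R\,(H_b-H_a)$.
\item[(ii)] If $\norm{\tb}\le1$, then $|h_a(\tb)-w_s|\le R$ and $\norm{\y_a(\tb)-\z_s}\le8R$. Hence $H_\ell-H_s\le2R$ and $\norm{\p_a-\z_s}\le8R$.
\item[(iii)] In every interior round $t$, we have $f_t(\p_t)\le H_t-H_{t-1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:move}
If $s\le a_1\le b_1\le a_2\le\dots\le a_N\le b_N\le\ell$, then
\[
\sum_{i=1}^N\norm{\p_{b_i}-\p_{a_i}}\le40R\,\Gamma_d(N).
\]
\end{lemma}

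\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $K=\kappa^{2/3}$, $\Gamma=\Gamma_d(K+m)$ and $\delta=\sqrt{\min\{d,K\}}/\kappa$. We claim that
\begin{equation}\label{eq:delta}
1\le\kappa\delta\le\Gamma,\qquad\Gamma_d(m+2/\delta)\le\sqrt2\,\Gamma.
\end{equation}
The first part follows from \eqref{eq:gamma}. For the second, let $x=(K+m)/d$. Since $1/\delta=K\max\{1,\sqrt{K/d}\}$,
\[
1+\frac{m+2/\delta}{d}\le1+2\max\{x,x^{3/2}\}\le(1+x)^2,
\]
and taking logarithms proves the claim.

Consider a phase that has interior rounds. Split these rounds into \emph{batches} by cutting after each round in which the anchor changes. A batch $a+1,\dots,b$ begins with anchor $a$. Associate with it the quantities
\[
\Delta=H_b-H_a,\qquad M=\max_{a\le t\le b}\norm{\p_t-\p_a},\qquad Q=\sum_{t=a+1}^bf_t(\p_a).
\]
The total hitting cost paid at $\p_a$ during the batch is at most $Q$. It is also at most $M$, by the test in the last round of the batch that keeps the anchor, if there is such a round. If the anchor changes in round $b$, the test gives $\norm{\p_b-\p_a}\le\min\{M,Q\}$, and Lemma~\ref{lem:basic}(iii) gives $f_b(\p_b)\le\Delta$. Adding the initial distance $\norm{\p_s-\z_s}\le8R$, the interior rounds cost at most
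\begin{equation}\label{eq:batches}
8R+\sum_{\text{batches}}\big(2\min\{M,Q\}+\Delta\big),\qquad\text{where}\quad\sum_{\text{batches}}\Delta\le2R.
\end{equation}

Call a batch \emph{light} if all its rounds are conditioned and $\Delta\le\delta R$. For a light batch, \eqref{eq:smooth} and Lemma~\ref{lem:basic}(i),(iii) give
\[
Q\le\sum_{t=a+1}^b\big(2f_t(\p_t)+L_t\norm{\p_t-\p_a}^2\big)\le2\Delta+64\delta R^2\sum_{t=a+1}^bL_t.
\]
By Lemma~\ref{lem:curv} and \eqref{eq:delta}, the sum of $Q$ over the light batches is at most $4R+64\kappa\delta R\le68\Gamma R$.

There are at most $m+2/\delta$ other batches. For each of them, take the interval from $a$ to a time attaining $M$. Lemma~\ref{lem:move} applies to these intervals, so by \eqref{eq:delta} the sum of $M$ over these batches is at most $40\sqrt2\,\Gamma R\le57\Gamma R$. Therefore \eqref{eq:batches} is at most
\[
10R+2(68+57)\Gamma R\le260\Gamma R.
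\]

Now consider any phase that is followed by a restart at time $s'$. The learner is within $8R$ of $\z_s$ just before the restart, and this also holds if there are no interior rounds. By \eqref{eq:zhit} and \eqref{eq:zmove}, round $s'$ costs at most $10R+3(w_{s'}-w_s)$. Summing over all phases gives
\[
\ALG_T\le270\,\Gamma\sum_{\text{phases}}R+3w_T.
\]
Every phase except the last has $R\le2(c_{s'}-c_s)$. If the last phase starts at time $s^*$, then
\[
\sum_{\text{phases}}R\le2c_{s^*}+r_{s^*}=6w_{s^*}+\psi_{s^*}\le8w_T.
\]
Thus $\ALG_T\le(2160\,\Gamma+3)w_T\le2200\,\Gamma\OPT_T$.
\end{proof}

\section{Lower bound}\label{sec:lower}

In this section, $\X=\R^d$ and $\x_0=\mathbf 0$. Fix positive integers $n,k$ with $nk\le d$, and orthonormal vectors $\e_{j,i}$ for $0\le j<k$ and $1\le i\le n$. We call $j$ the \emph{level} of $\e_{j,i}$.

\subsection{Construction}

Set
\[
\vartheta_j=8+\frac j{18},\qquad q_j=\lfloor\vartheta_j\rfloor,\qquad N_j=nq_j^2,\qquad T_0=n,\qquad T_j=3N_jT_{j-1}\quad(j\ge1).
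\]
A \emph{level-$j$ block} is a random sequence $\g_1,\dots,\g_{T_j}$ of vectors, built from independent uniform signs as follows.
\begin{itemize}
\item A level-$0$ block is $\sigma_1\e_{0,1},\dots,\sigma_n\e_{0,n}$. This is the hypercube construction of \citet{FL93}.
\item For $j\ge1$, concatenate $3N_j$ independent level-$(j-1)$ blocks. Index the middle $N_j$ of them, in a fixed order, by the pairs $(i,r)$ with $1\le i\le n$ and $1\le r\le q_j^2$. Draw a new sign $\sigma_{i,r}$ for each pair, and add $\sigma_{i,r}\e_{j,i}/T_{j-1}$ to every vector of sub-block $(i,r)$.
\end{itemize}
Let $\g_1,\dots,\g_T$ be a level-$(k-1)$ block, so that $T=T_{k-1}$. The hitting costs are
\begin{equation}\label{eq:hard}
f_t(\x)=\frac{(1-\ip{\g_t}{\x})^2}{2\sqrt k}+\frac\lambda2\norm{\x}^2,\qquad\lambda=\frac{\sqrt n}{T^2}.
\end{equation}

\subsection{Theoretical analysis}

\begin{lemma}\label{lem:online}
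On the random instance \eqref{eq:hard}, every online algorithm has $\E\ALG_T\ge T/(2\sqrt k)$.
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Let $\mathcal G_t$ be the $\sigma$-field generated by the signs that occur in $\g_1,\dots,\g_t$. Then $\x_t$ is $\mathcal G_t$-measurable. Put
\[
\mathbf P_t=\E\Big[\sum_{\tau=t}^T\g_\tau\ \Big|\ \mathcal G_t\Big].
\]
Each sign occurs in a deterministic interval of rounds. A sign whose interval ends before $t$ does not appear in this sum, and a sign whose interval begins after $t$ has conditional mean zero. At each level, at most one sign has an interval containing $t$. It contributes a vector of norm at most $1$ in the coordinates of that level. Hence $\norm{\mathbf P_t}\le\sqrt k$. Summation by parts and $\x_0=\mathbf 0$ give
\[
\E\sum_{t=1}^T\ip{\g_t}{\x_t}=\E\sum_{t=1}^T\ip{\mathbf P_t}{\x_t-\x_{t-1}}\le\sqrt k\;\E\sum_{t=1}^T\norm{\x_t-\x_{t-1}}.
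\]
The claim follows because $f_t(\x)\ge(\frac12-\ip{\g_t}{\x})/\sqrt k$.
\end{proof}

A \emph{tour} of a level-$j$ block is a polygonal curve from $\mathbf 0$ to $\mathbf 0$ that lies in the span of levels $0,\dots,j$ and meets the hyperplanes $\{\x:\ip{\g_t}{\x}=1\}$ in order. One point may serve several consecutive hyperplanes. The next lemma is proved in Appendix~\ref{app:tour}.

\begin{lemma}\label{lem:tour}
Let $\beta_j=2(8/\vartheta_j)^{3/2}$ and $\mu_j=\beta_jT_j/\sqrt n$. One can assign to each level-$j$ block a tour whose length $Y_j$ satisfies $\E Y_j\le\mu_j$ and $\Var Y_j\le\mu_j^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $Y=Y_{k-1}$ and $\mu=\mu_{k-1}$. Since $\vartheta_{k-1}\ge\max\{8,k/18\}$,
\[
\mu\le\frac{2T}{\sqrt n},\qquad\mu\le\frac{3456\,T}{k^{3/2}\sqrt n}.
\]
Let $\ub_t$ be the point at which the tour serves the $t$-th hyperplane. This comparator moves at most $Y$ in total, has $\norm{\ub_t}\le Y/2$, and makes the first term of \eqref{eq:hard} vanish. As $\E Y^2\le2\mu^2$,
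\[
\E\OPT_T\le\mu+\frac{\lambda T\mu^2}{4}\le\frac32\mu.
\]
Together with Lemma~\ref{lem:online}, this shows that every algorithm has ratio at least
\begin{equation}\label{eq:ratio}
k\sqrt n/10368
\end{equation}
on the instances \eqref{eq:hard}.

We next bound their condition number. Since $\norm{\g_t}^2\le k$, each $f_t$ is $\lambda$-strongly convex and $(\lambda+\sqrt k)$-smooth. The instances therefore belong to $\F_\kappa$ whenever
\[
\kappa\ge\kappa_0:=1+T^2\sqrt{k/n}.
\]
For $k=1$, we have $\kappa_0=1+n^{3/2}$. For $k\ge2$, we have $d\ge2$ and $q_j\le8k$, so $3N_j\le192d^2\le(2d)^5$. In either case,
\[
\kappa_0\le2\sqrt k\,n^{3/2}(2d)^{10(k-1)}\le(2d)^{10k}.
\]

It remains to choose $n$ and $k$. If $\kappa<2$, the theorem follows from $C^*(d,\kappa)\ge1$. Otherwise, let $\rho=\log\kappa/\log(2d)$.

If $\rho<10$, take $k=1$ and $n=\min\{d,\lfloor(\kappa/2)^{2/3}\rfloor\}$. Then $\kappa_0\le1+\kappa/2\le\kappa$, and \eqref{eq:ratio} is $\Omega(\min\{\kappa^{1/3},\sqrt d\})$. This suffices because $1+\rho<11$.

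If $\rho\ge10$, take $k=\min\{d,\lfloor\rho/10\rfloor\}$ and $n=\lfloor d/k\rfloor$. Then $\kappa_0\le(2d)^\rho=\kappa$, and
\[
k\sqrt n\ge\sqrt{dk/2}=\Omega\big(\min\{d,\sqrt{d(1+\rho)}\}\big).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the competitive ratio for chasing smooth convex functions with quadratic growth, for every dimension and condition number, up to a factor $O(\sqrt{\log(2d)})$. The rate $\kappa^{1/3}$ is optimal exactly when $\kappa=O(d^{3/2})$. Beyond that point the ratio is $O(\sqrt{d\log(2\kappa/d^{3/2})})$, and a single algorithm attains all these bounds without knowing $\kappa$. We do not close the remaining gap for $d^{3/2}\ll\kappa<(2d)^d$. Finding an efficient algorithm with the same guarantee is also left open.

\appendix
\section{Proofs of supporting results}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

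\begin{proof}
(i) The objective in \eqref{eq:h} is $1/(32R)$-strongly convex. Its value at time $a$ and point $\y_b(\tb)$ is therefore at least
\[
h_a(\tb)+\frac{\norm{\y_b(\tb)-\y_a(\tb)}^2}{64R}.
\]
That value is at most $h_b(\tb)$, since $W_a\le W_b$. The statement about $\p_b-\p_a$ follows by Jensen's inequality.

(ii) Let $\norm{\tb}\le1$. By \eqref{eq:local},
\[
h_a(\tb)\ge w_s-R+\tfrac14\norm{\y_a(\tb)-\z_s}.
\]
By \eqref{eq:zmove} and \eqref{eq:interior}, $\norm{\z_a-\z_s}\le\frac52R$. Evaluating the objective at $\z_a$ gives
\[
h_a(\tb)\le w_s+\Big(\frac14+\frac{25}{256}+\frac58\Big)R\le w_s+R.
\]
These two bounds imply both pointwise claims, and averaging gives the rest.

(iii) Let $\norm{\tb}\le1$ and $\y=\y_t(\tb)$, and let $\ub$ attain the minimum in \eqref{eq:work}. By (ii), the sum of the last two terms in \eqref{eq:h} has gradient of norm at most $\frac{8R}{32R}+\frac14=\frac12$ at $\y$. Suppose that $\ub\ne\y$, and move $\y$ a small distance $\eta$ toward $\ub$. The point stays in $\X$ and $W_t$ decreases by at least $\eta$, while the other terms increase by at most $\eta/2+\eta^2/(64R)$. This contradicts the optimality of $\y$.

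Hence $W_t(\y)=W_{t-1}(\y)+f_t(\y)$, and so $h_t(\tb)\ge h_{t-1}(\tb)+f_t(\y_t(\tb))$. Average over the ball and use the convexity of $f_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:move}}\label{app:move}

\begin{proof}
Denote the sum by $V$. Lemma~\ref{lem:basic}(i),(ii) and the Cauchy--Schwarz inequality give $V\le R\sqrt{128N}$. By \eqref{eq:gamma}, this settles the case $N\le d$. Assume from now on that $N>d$.

Up to an affine term, $-h_t$ is the conjugate of a closed strongly convex function, evaluated at $\tb/4$. Thus $h_t$ is continuously differentiable, with $\nabla h_t(\tb)=-\frac14(\y_t(\tb)-\z_s)$. Put $D_i=h_{b_i}-h_{a_i}$ and $\nu_i=\E_SD_i$. Lemma~\ref{lem:basic}(i),(ii) give $D_i\ge0$, $\sum_i\nu_i\le2R$, and
\begin{equation}\label{eq:selfbound}
\norm{\nabla D_i}^2\le4R\,D_i.
\end{equation}
By \eqref{eq:div},
\begin{equation}\label{eq:steiner}
\p_{b_i}-\p_{a_i}=-4\,\E_B\nabla D_i=-4d\,\E_S[\tb D_i(\tb)].
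\end{equation}
It follows that $V\le8dR$. This settles $d=1$. For $d\ge2$, it remains to prove $V\le40R\sqrt{d\log(1+N/d)}$.

The Poincar\'e inequality in \eqref{eq:sphere} and \eqref{eq:selfbound} give
\[
\E_SD_i^2\le\nu_i^2+\frac{4R\nu_i}{d-1}\le\Big(\nu_i+\frac{4R}{d}\Big)^2.
\]
Let $\zeta=2\sqrt{\ln(1+N/d)/d}$. For a unit vector $\e$, the cap estimate gives
\[
\E_S(\ip{\e}{\tb}-\zeta)_+^2\le\int_0^\infty2u\,e^{-d(\zeta^2+u^2)/2}\,\mathrm du=\frac{2}{d\,(1+N/d)^2}.
\]
Now use $\ip{\e}{\tb}\le\zeta+(\ip{\e}{\tb}-\zeta)_+$ and $D_i\ge0$, apply Cauchy--Schwarz, and maximize over $\e$. This yields
\[
\norm{\E_S[\tb D_i(\tb)]}\le\zeta\nu_i+\sqrt{\frac2d}\cdot\frac{\nu_i+4R/d}{1+N/d}.
\]
Since $\sum_i(\nu_i+4R/d)\le4R(1+N/d)$, summing \eqref{eq:steiner} over $i$ gives
\[
V\le16R\sqrt{d\ln(1+N/d)}+16\sqrt2\,R\sqrt d\le40R\sqrt{d\log(1+N/d)}.
\]
The last step uses $\log(1+N/d)\ge1$.
\end{proof}

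\subsection{Proof of Lemma~\ref{lem:tour}}\label{app:tour}

\begin{proof}
At level $0$, go to $\sum_i\sigma_i\e_{0,i}$, which lies on all $n$ hyperplanes, and return. The length is $2\sqrt n=\mu_0$, with zero variance.

Let $j\ge1$, and abbreviate $q=q_j$, $N=N_j$, $\beta=\beta_{j-1}$ and $\mu=\mu_{j-1}$. By induction, the $3N$ underlying level-$(j-1)$ blocks have tours whose lengths are independent, with mean at most $\mu$ and variance at most $\mu^2$. These lengths are positive and independent of the new signs $\sigma_{i,r}$. Let $\varepsilon_i\in\{-1,1\}$ be the sign of $Z_i=\sum_r\sigma_{i,r}$, with $\varepsilon_i=1$ if $Z_i=0$. Put $\z=T_{j-1}\sum_i\varepsilon_i\e_{j,i}$, so that
\[
\norm{\z}^2=nT_{j-1}^2=\frac{N^2\mu^2}{q^4\beta^2}.
\]
The tour has three stages.
\begin{enumerate}
\item Follow the first $N$ tours, of total length $S_1$. At the same time, move the level-$j$ coordinates from $\mathbf 0$ to $\z$ in proportion to arc length. The hyperplanes of this stage do not involve those coordinates. By orthogonality, the stage has length $\sqrt{S_1^2+\norm{\z}^2}$.
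\item For the middle sub-block $(i,r)$, scale its tour by $\xi_{i,r}=1-\sigma_{i,r}\varepsilon_i\in\{0,2\}$ and translate it by $\z$. If $\g$ is a vector of the underlying block and $\ub$ is the tour point with $\ip{\g}{\ub}=1$, then
\[
\Big\langle\g+\frac{\sigma_{i,r}}{T_{j-1}}\e_{j,i},\ \z+\xi_{i,r}\ub\Big\rangle=\xi_{i,r}+\sigma_{i,r}\varepsilon_i=1.
\]
So the modified hyperplanes are served in order. Let $S_2$ be the length of this stage.
\item Follow the last $N$ tours, of total length $S_3$, while returning the level-$j$ coordinates to $\mathbf 0$ as in the first stage.
\end{enumerate}
The total length is a sum of three independent terms:
\[
Y_j=\sqrt{S_1^2+\norm{\z}^2}+S_2+\sqrt{S_3^2+\norm{\z}^2}.
\]

We first bound the mean. Since $\E Z_i^2=q^2$ and $\E Z_i^4\le3q^4$, H\"older's inequality gives $\E|Z_i|\ge(\E Z_i^2)^{3/2}/(\E Z_i^4)^{1/2}\ge q/2$. As $\sum_{i,r}\xi_{i,r}=N-\sum_i|Z_i|$, we get
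\[
\E S_2\le N\mu\Big(1-\frac1{2q}\Big).
\]
Also $\E S_1^2=\E S_3^2\le(N^2+N)\mu^2$. Jensen's inequality and $\sqrt{1+x}\le1+x/2$ now give
\[
\E Y_j\le N\mu\Big(3+\frac1N+\frac1{q^4\beta^2}-\frac1{2q}\Big).
\]
We have $N\ge q^2\ge8q$ and $q^3\beta^2\ge q^3\beta_j^2=2048(q/\vartheta_j)^3\ge8$. Hence $\E Y_j\le3N\mu(1-\frac1{12q})$. On the other hand, Bernoulli's inequality and $q\le\vartheta_j$ give
\begin{equation}\label{eq:mu}
\mu_j=3N\mu\Big(1-\frac1{18\vartheta_j}\Big)^{3/2}\ge3N\mu\Big(1-\frac1{12q}\Big).
\end{equation}
Thus $\E Y_j\le\mu_j$.

For the variance, the map $S\mapsto\sqrt{S^2+\norm{\z}^2}$ is $1$-Lipschitz, so the first and third terms each have variance at most $N\mu^2$. Since $\xi_{i,r}\le2$, we have $\Var S_2\le\E S_2^2\le4(N^2+N)\mu^2$. Using $N\ge64$, $q\ge8$ and \eqref{eq:mu},
\[
\Var Y_j\le(4N^2+6N)\mu^2\le5N^2\mu^2\le\mu_j^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}

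\begin{proof}
Let $\rho=\log\kappa/\log(2d)$. We have $\log(1+\kappa^{2/3}/d)\le\log(2\kappa)\le(1+\rho)\log(2d)$. Together with \eqref{eq:gamma}, this gives
\[
\Gamma_d(\kappa^{2/3})\le\min\Big\{\frac{\kappa^{1/3}}{\sqrt{\ln2}},\ d,\ \sqrt{d(1+\rho)\log(2d)}\Big\}.
\]
A termwise comparison with Theorem~\ref{thm:lower} proves the first claim. The minimum in Theorem~\ref{thm:lower} equals $\kappa^{1/3}$ when $\kappa\le d^{3/2}$, and equals $d$ when $\kappa\ge(2d)^d$. This proves the second claim.

Finally, put $x=\kappa^{2/3}/d$. The two theorems give
\[
c\min\{1,x^{-1/2}\}\le\frac{C^*(d,\kappa)}{\kappa^{1/3}}\le2200\sqrt{\frac{\log(1+x)}{x}}.
\]
The right side is bounded and tends to zero as $x\to\infty$. So the quotient is bounded away from zero if and only if $x$ is bounded.
\end{proof}

\end{document}
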